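# A maximum principle for the singular limit of optimal control problems under dynamic interiority

Claude

*Autonomous unpublished manuscript*

A mixed constraint $0=b(x,y,u)$ often stands for a fast equation $\epsilon\dot y=b(x,y,u)$. We prove a maximum principle for the true limit of such problems as $\epsilon\to0$, without convexity. The data are autonomous and continuously differentiable, the control set is compact, the fast state is trapped in a compact set, and endpoint constraints on the slow state are imposed in the limit. The main hypothesis is a dynamic form of interiority: the fast system has no bounded abnormal extremal. It does not require stability, controllability, ergodicity or invertibility of $b_y$. Under it, the limit is a control problem over invariant measures, with irreversible switching among finitely many classes. Its minimizers admit a Lipschitz costate, a bounded multiplier for the fast equation, and a Lipschitz storage function whose gradient replaces that multiplier in the global maximum condition.

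*Keywords:* optimal control; maximum principle; singular perturbations; differential algebraic equations; invariant measures.

## 1. Introduction

This paper concerns the limit, as $\epsilon\downarrow0$, of the problems

$$
(P_\epsilon)\quad\left\{\begin{aligned}
&\text{Minimize } h(x(0),x(T))\ \text{ subject to}\\
&\dot x(t)=f(x(t),y(t),u(t)),\quad \epsilon\dot y(t)=b(x(t),y(t),u(t))\quad\text{a.e.}\\
&u(t)\in U\ \text{ a.e.},\qquad y(0)\in Y_0,\qquad (x(0),x(T))\in C.
\end{aligned}\right.
$$

The slow state $x$ lies in an open convex set $X\subset\mathbb R^n$, and the fast state $y$ in a compact set $Y$. Either $Y_0=Y$ or $Y_0$ is a single point $y_0\in Y$. A *process* is a triple $(x,y,u)$ that satisfies every constraint except possibly the last.

Putting $\epsilon=0$ gives a differential algebraic equation (DAE), in which $(y,u)$ acts as a control subject to a mixed constraint. De Pinho, Vinter & Zheng (2001) used a limit of this kind to predict a maximum principle for mixed constraints. In it, $p\cdot f+q\cdot b$ is maximized over all $(y,u)$. They proved the prediction when the set of values of $(f,b)$ is convex and Schwarzkopf's (1976) interiority condition holds. In our notation that condition is

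$$\delta B\subset b(\bar x(t),Y,U)\quad\text{for some }\delta>0. \tag{1.1}$$

Related results are due to Devdariani & Ledyaev (1999), Clarke & de Pinho (2010) and Clarke, Ledyaev & de Pinho (2011). All of them concern the problem with $\epsilon=0$. We ask which optimality conditions the limiting procedure itself produces when convexity is absent.

The limit is then generally not the DAE problem, because fast oscillations may lower the cost (Leizarowitz, 2002). Under stability or controllability assumptions on the fast system, it is an averaged problem whose controls are invariant measures (Artstein & Gaitsgory, 1997; Grammel, 1997; Gaitsgory, 2004). Artstein (2009) presents the form of the maximum principle for such a limit. Gaitsgory & Rossomakhine (2015) obtain a necessary condition on the assumption that certain dual problems have solutions. The difficulty is that invariance is an infinite family of mixed constraints, with no evident constraint qualification. To our knowledge, no general theorem has established that multipliers for it exist.

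We prove such a theorem under one condition on the fast system, H3 below. It is equivalent to an analogue of (1.1) for the linearized fast equation in $L^\infty$. It covers contracting fast systems, systems that can move in every direction, and systems with several attractors or with points where $b_y$ is singular. Under H3 we identify the limit problem (Theorem 3.2) and prove a maximum principle for it with general endpoint constraints (Theorem 3.3). The multiplier of the fast equation splits into two objects: a bounded covector $q$ in the adjoint equations, and a storage function in the global maximum condition.

Our data are smooth and autonomous, and $y$ is a state, so we do not recover the full theorem of de Pinho *et al.* (2001). Nor does H3 cover every system to which the earlier averaging theorems apply. Example 4 shows that it cannot be omitted from the maximum principle.

Several tools come from dynamical systems. Our classes are modelled on chain control sets (Colonius & Kliemann, 2000). Deriving uniform estimates from the absence of bounded solutions goes back to Sacker & Sell (1974). Storage functions are due to Willems (1972), and the closed measures of Section 5 to Mañé (1996). The passage from shadowing to a Lipschitz storage function in Lemma 5.1 adapts an argument of Su & Thieullen (2022) for uncontrolled hyperbolic flows.

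## 2. Preliminaries

Covectors are written as rows. $N_C$ and $\partial h$ are the limiting normal cone and subdifferential (Vinter, 2000). The letter $M$ denotes constants that depend only on the data and on the compact sets in use.

The fast state lives in the flat space $\mathbb Y=\mathbb T^{k_1}\times\mathbb R^{k_2}$, of dimension $k=k_1+k_2$. Either factor may be absent. A hat marks the $\mathbb R^{k_2}$ component, and $Y=\{y:|\hat y|\le R\}$. In this section we assume H1 and H2 of Section 3.

For a measure $\nu$ on $U$, write $b(x,y,\nu)=\int b(x,y,u)\,\nu(du)$, and let $\|\nu\|$ be its total variation. A *relaxed control* is a measurable family of probability measures on $U$. A *weighted control* is a measurable family of nonnegative measures with masses in $[\frac12,\frac32]$. A change of time turns a solution driven by a weighted control into one driven by a relaxed control. Primes denote derivatives in the fast time $s=t/\epsilon$.

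**DEFINITION 2.1** An *$\eta$-arc at $x$* is a locally absolutely continuous curve $y$ with a relaxed control $\nu$ such that $|y'-b(x,y,\nu)|\le\eta$ a.e. A $0$-arc is an *arc*. We write $y_1\to_xy_2$ if, for every $\eta>0$, some $\eta$-arc at $x$ of duration at least 1 runs from $y_1$ to $y_2$.

For small $\eta$, H2 confines $\eta$-arcs that start near $Y$ to a compact set. Moving $x$ and the two endpoints by at most $\tau$ turns an $\eta$-arc of duration at least 1 into an $(\eta+M\tau)$-arc: add linear corrections on the first and last half units of time. Hence the transitive relation $y_1\to_xy_2$ is closed in $(x,y_1,y_2)$.

**DEFINITION 2.2** $W(x)$ is the set of probability measures $\mu$ on $Y\times U$ such that

$$\int\nabla\varphi(y)\cdot b(x,y,u)\,d\mu=0\quad\text{for all }\varphi\in C^1(\mathbb Y).$$

$\Omega(x)$ is the union of the supports of their $y$-marginals.

The set $W(x)$ is compact and convex. It contains a measure of maximal support, so $\Omega(x)$ is compact. Testing with increasing functions of $|\hat y|^2$ shows that $\Omega(x)\subset\operatorname{int}Y$. Along a bounded solution on $[0,\infty)$ with a weighted control, every weak* limit of the time averages of $\delta_y\otimes\nu$ is a positive multiple of an element of $W(x)$. In particular $W(x)\neq\emptyset$.

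**LEMMA 2.3**

(i) For every $L>0$, each $\mu\in W(x)$ is an average of the measures $L^{-1}\int_0^L\delta_y\otimes\nu\,ds$ generated by arcs that lie in the support of its $y$-marginal.

(ii) On $\Omega(x)$, the relation "$y_1\to_xy_2$ and $y_2\to_xy_1$" is an equivalence. Its *classes* are compact, and each point of a class lies on an arc defined on $\mathbb R$ and contained in that class.

(iii) Each neighbourhood of a point of $\Omega(x)$ is visited with positive frequency by some arc in $\Omega(x)$.

*Proof.* Write $\mu=\pi(dy)\nu_y(du)$. Then $\pi$ is a stationary solution of the continuity equation for the bounded Borel field $b(x,y,\nu_y)$. By the superposition principle (Ambrosio, Gigli & Savaré, 2008, Theorem 8.2.1), there is a probability measure on its integral curves over $[-L,L]$ whose time marginals all equal $\pi$. This gives (i).

Let $L\to\infty$ and average over shifts. We obtain a shift invariant law that represents $\mu$ on the compact space of arcs $\mathbb R\to Y$. Birkhoff's theorem gives (iii). By Poincaré's theorem almost every arc is recurrent, so any two of its points are related in both directions. Since $\to_x$ is closed, this holds for every arc in the support of the law. These arcs cover $\operatorname{supp}\pi$, which gives (ii). □

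## 3. Main results

The hypotheses are as follows.

**H1.** $U$ is a compact metric space. The functions $f$, $b$ and their derivatives in $(x,y)$ are continuous on $X\times\mathbb Y\times U$.

**H2.** $\hat y\cdot\hat b(x,y,u)<0$ whenever $|\hat y|\ge R$.

**H3** (dynamic interiority). (a) There is no $x\in X$, arc $(y,\nu)$ at $x$ defined on $\mathbb R$ with values in $Y$, and nonzero *bounded* locally absolutely continuous function $q$ such that

$$-q'=q\,b_y(x,y,\nu),\qquad \max_{u\in U}q\cdot b(x,y,u)=q\cdot b(x,y,\nu)=0\quad\text{a.e.} \tag{3.1}$$

(b) If $Y_0=\{y_0\}$, the same is true for arcs on $[0,\infty)$ with $y(0)=y_0$.

**H4.** $h$ is locally Lipschitz and $C$ is closed.

**PROPOSITION 3.1** Assume H1–H3. There are a finite partially ordered set $(\mathcal I,\preceq)$, a subset $\mathcal I_0$, and a labelling $E_i(x)$, $i\in\mathcal I$, of the classes of $\Omega(x)$ with these properties for all $x\in X$:

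(i) $E_i(\cdot)$ is locally Lipschitz in the Hausdorff metric.

(ii) $E_i(x)\to_xE_{i'}(x)$ if and only if $i\preceq i'$.

(iii) $y\to_xE_i(x)$ for some $y\in Y_0$ if and only if $i\in\mathcal I_0$.

Let $W_i(x)$ be the set of $\mu\in W(x)$ carried by $E_i(x)\times U$. A *limit process* consists of a Lipschitz curve $x:[0,T]\to X$ and a measurable family $(\mu_t)$ such that

$$\dot x(t)=\int f(x(t),y,u)\,d\mu_t,\qquad \mu_t\in W_{i(t)}(x(t))\quad\text{a.e.},$$

where $i(\cdot)$ is a step function, nondecreasing for $\preceq$, with values in $\mathcal I_0$. Problem $(P_0)$ is to minimize $h(x(0),x(T))$ over limit processes with $(x(0),x(T))\in C$.

Processes $(x^\epsilon,y^\epsilon,u^\epsilon)$ *converge* to $(x,\mu)$ if $x^\epsilon\to x$ uniformly and $\delta_{(y^\epsilon(t),u^\epsilon(t))}dt\to\mu_t\,dt$ weakly*.

**THEOREM 3.2** Assume H1–H3.

(i) Any sequence of processes, with $\epsilon\to0$ and slow states in a compact subset of $X$, has a subsequence that converges to a limit process.

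(ii) Every limit process is the limit, as $\epsilon\to0$, of processes with the same initial slow state.

Thus $(P_0)$ is the limit of $(P_\epsilon)$ when the endpoint constraint is required to hold asymptotically. Put

$$H(x,y,p,q,u)=p\cdot f(x,y,u)+q\cdot b(x,y,u),\qquad \bar H_i(x,p)=\max_{\mu\in W_i(x)}\int p\cdot f(x,y,u)\,d\mu .$$

**THEOREM 3.3 (Maximum Principle)** Assume H1–H4. Let $(\bar x,\bar\mu)$ be a minimizer for $(P_0)$, with class function $i(\cdot)$. Then there exist $\lambda\ge0$, $c\in\mathbb R$, a Lipschitz function $p$ and a Borel function $q(t,y,u)$ such that the following hold. Conditions (ii)–(v) are asserted for almost every $t$, and in (ii)–(iv) the arguments $\bar x(t)$, $p(t)$ and $q(t,y,u)$ are understood.

(i) $\lambda+\|p\|_\infty=1$ and $|q(t,y,u)|\le M|p(t)|$.

(ii) $-\dot p(t)=\int H_x\,d\bar\mu_t$.

(iii) $\int\big(H_y\cdot\varphi-q\cdot D\varphi\,b\big)\,d\bar\mu_t=0$ for every $\varphi\in C^1(\mathbb Y;\mathbb R^k)$.

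(iv) $H(y,u)=\max_{v\in U}H(y,v)=c$ for $\bar\mu_t$-a.e. $(y,u)$, with $q=q(t,y,u)$ held fixed in the maximum.

(v) $\int p(t)\cdot f\,d\bar\mu_t=\bar H_{i(t)}(\bar x(t),p(t))=c$. Moreover there is a function $S_t$, with Lipschitz constant at most $M|p(t)|$, such that

$$H(\bar x(t),y,p(t),\nabla S_t(y),u)\le c \tag{3.2}$$

for all $u\in U$ and almost all $y$ in a neighbourhood of $E_{i(t)}(\bar x(t))$. If there is only one class, (3.2) holds for almost all $y\in Y$.

(vi) $(p(0),-p(T))\in N_C(\bar x(0),\bar x(T))+\lambda\,\partial h(\bar x(0),\bar x(T))$.

Condition (iii) is the weak form of the fast adjoint equation $-q'=H_y$. Both $p$ and $c$ are unchanged across a switch of class. If $S_t$ is linear, (3.2) has the form of the maximum condition of de Pinho *et al.* (2001).

The following examples illustrate the statements. In each, $Y_0=Y$, $x(0)=0$, $T=1$, $x(1)$ is free, and the cost is the last component of $x(1)$.

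**EXAMPLE 1** Let $b=y-y^3+\alpha u$, with $U=[-1,1]$ and $\alpha\ge0$. A nonzero solution of (3.1) forces $y$ to be a constant with $y-y^3+\alpha\operatorname{sgn}q=0$. It is bounded only if $3y^2=1$. So H3 holds unless $\alpha=\alpha_0:=2/(3\sqrt3)$.

For $\alpha>\alpha_0$ there is one class, and it contains the points where $b_y=0$. For $\alpha<\alpha_0$ the classes are the three components of $\{|y-y^3|\le\alpha\}$, and the middle one precedes the others. The order matters. With $\alpha=0$ and $f=(1,\,y^2(x_1-\frac12))$, the value of $(P_0)$ is $0$. The DAE problem attains $-\frac18$ by jumping from $y=1$ to $y=0$.

**EXAMPLE 2** Let $b=u-y$, $f=yu$ and $U=[-1,1]$. H3 holds, since every nonzero solution of $q'=q$ is unbounded. As $f=y^2+yb$, the zero process is optimal both for $(P_0)$ and for the DAE problem. Here $p=-\lambda\ne0$.

Although (1.1) holds, no $q$ makes $-\lambda yu+q(u-y)$ maximal at the origin, as the points $u=-y=\pm\tau$ show. But $S(y)=\lambda y^2/2$ satisfies (3.2). So the storage function cannot in general be taken linear.

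**EXAMPLE 3** Following Gaitsgory & Rossomakhine (2015), let $b=u-y\in\mathbb R^2$ and $f=y_2u_1-y_1u_2$, with $U$ the unit disc. The zero process is optimal for the DAE problem. It satisfies every condition except (v), with $q=0$. The periodic arc driven by $u=(\cos s,\sin s)$ gives $f$ the mean value $-\frac12$, so (v) fails. Thus (v) is not implied by the other conditions.

**EXAMPLE 4** Let $b=x_1^3-y^3$ and $f=(u,\,y-x_1)$, with $U=[-1,1]$ and $|x_1|<2$. H3 fails only at $x_1=0$. There is a single class $\{x_1\}$, so $(P_0)$ is still defined, and every limit process costs $0$. For the zero process, (iii) gives $p_2=0$. Then (ii) and (vi) give $\lambda=0$ and $p_1=0$, contrary to (i).

We now specialize to the DAE. By a *DAE process* we mean $(\bar x,\bar y,\bar u)$ with $\dot{\bar x}=f$ and $0=b$ a.e.

**COROLLARY 3.4** Assume H1–H4.

(i) Suppose a DAE process, with $\bar\mu_t=\delta_{(\bar y(t),\bar u(t))}$, is a minimizer for $(P_0)$. Then there are $\lambda$, $c$, $p$ and $q\in L^\infty([0,T];\mathbb R^k)$ that satisfy (i), (v) and (vi) of Theorem 3.3 and, along the process,

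$$-\dot p=pf_x+qb_x,\qquad 0=pf_y+qb_y,\qquad H(\bar x,\bar y,p,q,\bar u)=\max_{u\in U}H(\bar x,\bar y,p,q,u).$$

(ii) Suppose that $k_1=0$, that there is one class, and that $(f,b)(x,Y,U)$ is convex for each $x$. Then DAE processes and limit processes have the same slow trajectories.

*Proof.* For (i), put $q(t)=q(t,\bar y(t),\bar u(t))$ and use $b=0$ in Theorem 3.3(iii). For (ii), every DAE process is a limit process. Conversely, linear test functions give $\int(f,b)\,d\mu_t=(\dot x,0)$. Convexity and measurable selection then produce a DAE process. □

The last result of this section explains the name of H3 and gives a pointwise test for it.

**PROPOSITION 3.5** Assume H1 and H2.

(i) H3 holds if and only if, along each arc considered there, some ball about $0$ in $L^\infty$ is contained in

$$\{\zeta'-b_y(x,y,\nu)\zeta-b(x,y,\sigma-\nu):\ \|\zeta\|_\infty\le1,\ \sigma(s)\ge0,\ \|\sigma(s)\|\le2\}.$$

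For arcs on $[0,\infty)$ we require $\zeta(0)=0$.

(ii) Suppose that for each $x$ there is a symmetric matrix $P$ such that $q\,b_y(x,y,u)Pq^{\top}<0$ whenever $y\in Y$, $q\ne0$ and $q\cdot b(x,y,u)=\max_vq\cdot b(x,y,v)=0$. Then H3(a) holds. If $P$ is positive semidefinite, so does H3(b).

The test in (ii) asks nothing at points where $0\in\operatorname{int}\operatorname{co}b(x,y,U)$. It is satisfied under the contraction condition $b_yP+Pb_y^\top<0$ with $P>0$.

*Proof.* (i) The inclusion follows from H3 by Lemma 4.1 below, with constant $\omega$. Conversely, let $q$ be a nonzero bounded solution of (3.1), and represent $-\delta q/|q|$ in the stated form. Then $(q\cdot\zeta)'\le-\delta|q|$. So $q$ is integrable and, being Lipschitz, tends to $0$ at infinity. The strictly decreasing function $q\cdot\zeta$ then vanishes at both ends of its interval, which is impossible.

(ii) By compactness, (3.1) implies $(qPq^\top)'\ge\delta|q|^2$. A bounded $q$ is therefore square integrable and tends to $0$ at infinity. On $\mathbb R$ this forces $q=0$. On $[0,\infty)$ it does so when $P\ge0$. □

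## 4. Proofs of Proposition 3.1 and Theorem 3.2

A *gauge* is a positive locally Lipschitz function $\omega$ with $|\omega'|\le\gamma\omega$, where $\gamma$ is supplied by the lemma in use. A curve is *pinned* if $Y_0=\{y_0\}$ and it starts at $y_0$ at the left endpoint of its interval.

**LEMMA 4.1** For each compact $Q\subset X\times\mathbb Y$ there are $\eta,\gamma,M_0>0$ with the following property. Let $(x,y):I\to Q$ be Lipschitz on an interval $I$, and let $\nu$ be a weighted control, with $|x'|\le\eta$ and $|y'-b(x,y,\nu)|\le\eta$. For each gauge $\omega$ and each measurable $w$ with $|w|\le\omega$, there are $\zeta$ and measurable $\sigma(s)\ge0$ such that

$$\zeta'=b_y(x,y,\nu)\zeta+M_0\,\omega\,b(x,y,\sigma-\nu)-w,\qquad|\zeta|\le M_0\omega,\qquad\|\sigma\|\le2. \tag{4.1}$$

If $y$ is pinned, we may require $\zeta=0$ at the left endpoint.

*Proof.* Call $q\in C^1(I)$ a test function if it has compact support in the interior of $I$. In the pinned case, allow the support to contain the left endpoint. Put

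$$D[q]=|q'+q\,b_y(x,y,\nu)|+\max_{\sigma\ge0,\ \|\sigma\|\le2}q\cdot b(x,y,\sigma-\nu).$$

Both terms are nonnegative. We claim that for some $L$, with $\eta=1/L$, all test functions satisfy

$$|q(s)|\le L\int_{I\cap[s-L,s+L]}D[q]+\tfrac12\sup_{I\cap[s-L,s+L]}|q|\qquad(s\in I). \tag{4.2}$$

Suppose this fails for $L=1,2,\dots$. After translation and scaling we get data with $|q_L(0)|=1$, and with $|q_L|\le2$ and $\int D[q_L]\le1/L$ on $I_L\cap[-L,L]$. An endpoint at which $q_L$ vanishes cannot stay bounded along a subsequence, because Gronwall's lemma would give $q_L(0)\to0$. So along a subsequence the intervals tend to $\mathbb R$, or to a half line on which $y$ is pinned.

Extract limits, locally uniform for $x_L,y_L,q_L$ and weak* for $\nu_L$. The limit $x$ is constant and $y'=b(x,y,\nu)$. By H2, $y$ takes values in $Y$. The limit $q$ is bounded and nonzero. The second term of $D$ is affine in $\nu$, so $D[q]=0$. Writing $m=\max\{0,\max_uq\cdot b\}$, we get $2m=q\cdot b(x,y,\nu)\le\frac32m$, so $m=0$. After a change of time we have (3.1), contrary to H3. This proves (4.2).

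Iterating (4.2) gives $|q(s)|\le4L\int_I2^{-|s-s_1|/L}D[q](s_1)\,ds_1$. With $\gamma=(\log2)/(2L)$ and $M_0=8L/\gamma$, it follows that

$$\int_I\omega|q|\le M_0\int_I\omega\,D[q]. \tag{4.3}$$

Consider the linear functionals

$$q\mapsto-\int_I\big[(q'+qb_y)\cdot\zeta+M_0\,\omega\,q\cdot b(x,y,\sigma-\nu)\big]\,ds$$

on test functions, where $\zeta$ and $\sigma$ are measurable and obey the bounds in (4.1). They form a convex set, compact for pointwise convergence. Its support function at $q$ is $M_0\int\omega D[-q]$, which is at least $-\int q\cdot w$ by (4.3). By separation, the set contains $q\mapsto-\int q\cdot w$. This is the weak form of (4.1), including the initial condition in the pinned case. □

**LEMMA 4.2** For each compact $Q\subset X\times\mathbb Y$ there are $\eta,\gamma,M>0$ with the following property. Let $(x,y):I\to Q$ be Lipschitz with $|x'|\le\eta$, and let $\nu$ have masses in $[\frac34,\frac54]$. Suppose $|y'-b(x,y,\nu)|\le\omega\le\eta$ for a gauge $\omega$. Then there are a curve $z$ and a weighted control $\tilde\nu$ with

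$$z'=b(x,z,\tilde\nu),\qquad|z-y|+\|\tilde\nu-\nu\|\le M\omega .$$

If $y$ is pinned, $z$ may be taken pinned.

*Proof.* Apply Lemma 4.1, for a compact neighbourhood of $Q$, with $w=y'-b(x,y,\nu)$. Put $y^1=y+\zeta$ and $\nu^1=\nu+M_0\omega(\sigma-\nu)$. For small $\eta$, $\nu^1$ is nonnegative. The new defect is

$$b(x,y,\nu^1)+b_y(x,y,\nu)\zeta-b(x,y+\zeta,\nu^1).$$

By uniform continuity of $b_y$, its norm is at most $\omega/2$ when $\eta$ is small. Repeat with the gauges $\omega/2,\omega/4,\dots$. The corrections sum to at most $M\omega$, so Lemma 4.1 remains applicable and the iterates converge to the required pair. □

**LEMMA 4.3** For each compact $K\subset X$ there is $\eta_0>0$ with the following property. Let $x\in K$ and $y_2\in\Omega(x)$. Let $y_1\in\Omega(x)$, or $y_1=y_0$ if $Y_0=\{y_0\}$. If an $\eta_0$-arc at $x$ runs from $y_1$ to $y_2$, then $y_1\to_xy_2$.

*Proof.* Let $J$ be the interval of the $\eta_0$-arc. By Lemma 2.3(ii), prolong it forwards by an arc in the class of $y_2$. If $y_1\in\Omega(x)$, also prolong it backwards by an arc in the class of $y_1$. Apply Lemma 4.2 with $\omega(s)=\eta_0e^{-\gamma\operatorname{dist}(s,J)}$. After a change of time, we obtain an arc that approaches the class of $y_2$ in the future. It either starts at $y_0$ or approaches the class of $y_1$ in the past. Closedness and transitivity of $\to_x$ finish the proof. □

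*Proof of Proposition 3.1.* Work in a compact set $K\subset X$. If $y_1,y_2\in\Omega(x)$ are close enough, moving the end of an $\eta_0/2$-arc from $y_1$ to itself gives an $\eta_0$-arc to $y_2$. By Lemma 4.3 and symmetry, the two points are in the same class. Distinct classes are thus uniformly separated, and finite in number.

Let $x,\tilde x\in K$ be close, $y_1\in\Omega(x)$ and $\tau>0$. Take an arc at $x$ that visits the $\tau$-ball about $y_1$ with positive frequency. It is an $M|x-\tilde x|$-arc at $\tilde x$. Correct it by Lemma 4.2 with a constant gauge, and take a limit of time averages. We get an element of $W(\tilde x)$ that charges the closed ball of radius $\tau+M|x-\tilde x|$ about $y_1$. Hence $\Omega(\cdot)$ is locally Lipschitz.

Match points of $\Omega(x)$ and $\Omega(\tilde x)$ that lie within $M|x-\tilde x|$ of each other. By Lemma 4.3, this matching preserves the relation $\to$ in both directions. It also preserves accessibility from $y_0$ when $Y_0=\{y_0\}$. So the classes continue locally, together with their order. As $X$ is simply connected, they can be labelled globally. □

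The classes are separated, so restricting $\mu\in W(x)$ to one class preserves invariance. Consequently

$$W(x)=\operatorname{co}\bigcup_iW_i(x). \tag{4.4}$$

*Proof of Theorem 3.2.*

**STEP 1** We prove (i). Compactness gives a limit $(x,\mu)$ with $\dot x=\int f\,d\mu_t$. Integrating $\epsilon\frac d{dt}[\psi(t)\varphi(y^\epsilon(t))]$, for smooth $\psi$ and $\varphi$, shows that $\mu_t\in W(x(t))$ a.e.

Let $A_i$ be the support of the measure $\mu_t(E_i(x(t))\times U)\,dt$. These closed sets cover $[0,T]$. Suppose $t\in A_i$ and $\tilde t\in A_{i'}$, with $\tilde t-t$ positive and below a small uniform bound. For small $\epsilon$, the curve $y^\epsilon$ passes near $E_i(x(t))$ and later near $E_{i'}(x(\tilde t))$. In fast time, after moving its endpoints, this piece is an $\eta_0$-arc at $x(t)$ from $E_i(x(t))$ to $E_{i'}(x(t))$. Lemma 4.3 gives $i\preceq i'$.

Inserting intermediate times extends this to all $t<\tilde t$. By antisymmetry, each nonempty $A_i$ is an interval whose interior meets no other $A_{i'}$. This yields the step function $i(\cdot)$. The same argument, started at $t=0$, shows that its first value lies in $\mathcal I_0$, and hence that all its values do.

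**STEP 2** Let $(x,\mu)$ be a limit process, and put $x^0(s)=x(\epsilon s)$. We construct pairs $(y^0,\nu^0)$ on $[0,T/\epsilon]$ such that, as $\epsilon\to0$:

- $\operatorname{ess\,sup}|(y^0)'-b(x^0,y^0,\nu^0)|\to0$;
- the measures they generate in slow time converge to $\mu_t\,dt$;
- $y^0$ is pinned if $Y_0=\{y_0\}$, and otherwise starts in a fixed compact subset of $\operatorname{int}Y$.

Fix $\beta>0$ and finitely many continuous functions $g(y,u)$ bounded by 1. Split $[0,T]$ into intervals $J$ of length at most $\beta$, on which $i(\cdot)$ is constant. Let $x_J$ be the value of $x$ at the start of $J$.

Choose finite $\beta$-nets of the classes. They give a number $L_\beta$ with this property: points within $M\beta$ of $E_i(x_J)$ can be joined to points within $M\beta$ of $E_{i'}(x_J)$, for $i\preceq i'$, by $M'\beta$-arcs at $x_J$ of duration at most $L_\beta$. The same holds for the passage from $y_0$ to the first class.

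Apply Lemma 2.3(i) to each $\mu_t$, $t\in J$, with $L=L_\beta/\beta$. The means of the functions $g$ over $J$ are then within $\beta$ of their means over a finite list of arcs of duration $L$, with repetitions allowed. These are $M\beta$-arcs at $x_J$, and they lie within $M\beta$ of the relevant class. Run through the list cyclically during $J/\epsilon$, inserting connecting arcs. Pass to the next list at the end of the cycle that contains the right endpoint of $J/\epsilon$.

For small $\epsilon$, the defect and the errors in the means are $O(\beta)$. A diagonal choice of $\beta$ and of the functions $g$ completes the construction.

**STEP 3** We remove the defects. For a triple $(\tilde x,y,\nu)$, put

$$\Phi(\tilde x,y,\nu)(s)=x(0)+\epsilon\int_0^sf(\tilde x,y,\nu).$$

By Step 2, the fast defect and the slow defect $|x^0-\Phi(x^0,y^0,\nu^0)|$ are bounded by numbers $\beta_\epsilon\downarrow0$.

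Choose $A\ge1$ so that, for weighted controls, $f$ and $b$ are $A$-Lipschitz in $x$, and the correction in Lemma 4.2 changes $f$ by at most $A\omega$. Put $\Lambda=4A^2$ and $\omega^j(s)=2^{-j}4A\beta_\epsilon e^{\Lambda\epsilon s}$. For small $\epsilon$ these are gauges, and they tend to $0$ uniformly on $[0,T/\epsilon]$.

Suppose $(x^j,y^j,\nu^j)$ has fast defect at most $\omega^j$ and slow defect at most $\omega^j/(4A)$. Lemma 4.2 gives an exact solution $(y^{j+1},\nu^{j+1})$ of the fast equation along $x^j$. Put $x^{j+1}=\Phi(x^j,y^{j+1},\nu^{j+1})$. Then

$$|x^{j+1}-x^j|\le\frac{\omega^j}{4A}+\frac{A\omega^j}{\Lambda}=\frac{\omega^j}{2A}.$$

So the new defects are at most $\omega^{j+1}$ and $\omega^{j+1}/\Lambda\le\omega^{j+1}/(4A)$. Also $|(x^{j+1})'|\le M\epsilon$, and the total change is $O(\beta_\epsilon)$. The induction therefore continues, and the iterates converge to an exact solution with a weighted control.

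Change time so that the control is relaxed. This moves slow times by $o(1)$, and we truncate or prolong the solution to recover the horizon $T$. Finally, for each fixed $\epsilon$, approximate the relaxed control by an ordinary one (Warga, 1972). This proves (ii). □

## 5. Proof of Theorem 3.3

We first construct storage functions. We then penalize the fast equation in a problem whose controls are closed measures. The storage functions bound the multipliers of the penalized problem, which allows a passage to the limit.

**STEP 1** For continuous $g$ on $Y\times U$, let $\|g\|$ be the sum of its supremum norm and its Lipschitz constant in $y$. We extend $g$ to $\mathbb Y\times U$ by projection onto $Y$.

**LEMMA 5.1** Let $K\subset X$ be compact and $x\in K$. Put $c(g)=\max_{\mu\in W(x)}\int g\,d\mu$. There is $S:Y\to\mathbb R$, with Lipschitz constant at most $M\|g\|$, such that

$$g(y,u)+\nabla S(y)\cdot b(x,y,u)\le c(g)\quad\text{for all }u\in U\text{ and a.e. }y\in Y.$$

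*Proof.* Assume $\|g\|\le1$. For an absolutely continuous curve $y:[0,L]\to Y$ and a relaxed control $\nu$, put $w=y'-b(x,y,\nu)$. We claim that

$$\int_0^L\big(g(y,\nu)-c(g)\big)\,ds\le M\Big(1+\int_0^L|w|\,ds\Big). \tag{5.1}$$

The integrand on the left is at most 2, so we may take $L$ to be an integer. Put $e_l=\int_l^{l+1}|w|$, and fix a small $\beta>0$. There are at most $\beta^{-1}\sum e_l$ unit intervals with $e_l>\beta$. They split the remainder into at most $1+\beta^{-1}\sum e_l$ blocks. It therefore suffices to prove (5.1) when every $e_l\le\beta$.

Cover $Y$ by finitely many sets of diameter at most $\beta$. From the current integer time, go to the last integer time at which $y$ is in the same set, advance one unit, and repeat. This cuts the curve into boundedly many unit pieces and almost closed pieces. So we may also assume $L\ge1$ and $|y(L)-y(0)|\le\beta$. Increase $e_{L-1}$ by $\beta$.

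On $[l,l+1]$, replace $y$ by the exact solution from $y(l)$, plus a linear correction that makes it end at $y(l+1)$. On the last interval, make it end at $y(0)$. By Gronwall's lemma, the new curve $\tilde y$ is within $Me_l$ of $y$ and has defect at most $Me_l$ on $[l,l+1]$. Extend $\tilde y$, $\nu$ and $(e_l)$ periodically, and put

$$\omega(s)=M\sup_{l\in\mathbb Z}e_l\,e^{-\gamma\operatorname{dist}(s,[l,l+1])}.$$

This is a periodic gauge with $\omega\le2M\beta$ and $\int_0^L\omega\le M'\sum_{l=0}^{L-1}e_l$. For small $\beta$, Lemma 4.2 gives an exact solution $(z,\tilde\nu)$ within $M\omega$ of $(\tilde y,\nu)$.

Limits of its time averages are multiples of elements of $W(x)$. Hence the upper long-run mean of $\int(g(z,u)-c(g))\,\tilde\nu(du)$ is nonpositive. By periodicity,

$$\int_0^L\big(g(\tilde y,\nu)-c(g)\big)\,ds\le M\int_0^L\omega .$$

This proves (5.1).

With $M$ as in (5.1), let $S(y_1)$ be the supremum of $\int_0^L(g(y,\nu)-c(g)-M|w|)\,ds$ over all $L\ge0$ and all such pairs with $y(0)=y_1$. It is finite. Prefixing a segment traversed in arbitrarily short time shows that $S$ is $M$-Lipschitz. Prefixing a short arc with constant control gives the stated inequality at every interior point where $S$ is differentiable. □

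Choose $d>0$ so that, for $x\in K$, the classes are at distance at least $3d$ from each other and from $\partial Y$. Let $O_i(x)$ be the open $2d$-neighbourhood of $E_i(x)$. Apply Lemma 5.1 to

$$g-2\|g\|\min\{1,\operatorname{dist}(y,O_i(x))/d\}.$$

By (4.4), the maximum of its integral over $W(x)$ is $c_i(x,g):=\max_{W_i(x)}\int g\,d\mu$. We obtain $S$, with Lipschitz constant at most $M\|g\|$, such that

$$g+\nabla S\cdot b\le c_i(x,g)\quad\text{for all }u\text{ and a.e. }y\in O_i(x). \tag{5.2}$$

Call a measure $m$ in the variables $(y,u,\xi)\in Y\times U\times\mathbb R^k$ *closed* if $\int|\xi|\,dm<\infty$ and $\int\nabla\varphi(y)\cdot\xi\,dm=0$ for all $\varphi\in C^1$. Let $m$ be a closed probability measure with $y$ confined to a compact subset of $O_i(x)$. Mollifying $S$ in (5.2) and integrating gives

$$\int g\,dm\le c_i(x,g)+M\|g\|\int|\xi-b(x,y,u)|\,dm. \tag{5.3}$$

Any $\mu\in W_i(\tilde x)$ lifts to a closed measure by setting $\xi=b(\tilde x,y,u)$. So (5.3) also shows that $\bar H_i$ is locally Lipschitz.

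**STEP 2** We set up the penalized problems. By Proposition 3.1, there are $\alpha>0$ and compact sets $O(t)$, piecewise constant in $t$, such that

$$E_{i(t)}(x)\subset\operatorname{int}O(t),\qquad O(t)\subset O_{i(t)}(x)\qquad\text{whenever }|x-\bar x(t)|\le\alpha .$$

We take $\alpha$ small enough that these points $x$ lie in a compact set $K\subset X$. For $j=1,2,\dots$ put

$$r=1+1/j,\qquad \ell_j(w)=j|w|^{r}.$$

Let $\mathcal M(t)$ be the set of closed probability measures on $O(t)\times U\times\mathbb R^k$ with finite $r$th moment. It does not depend on the state. Choose continuous functions $g_l(t,y,u)$, continuously differentiable in $y$, with $|g_l|,|\nabla_yg_l|\le1$ and with dense span in $C([0,T]\times Y\times U)$. Write $\bar z=(\bar x(0),\bar x(T))$.

The variables are $z\in C$, a curve $x$, and controls $\rho(t)\in[\frac12,\frac32]$ and $m_t\in\mathcal M(t)$. The constraints are

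$$\dot x=\rho\int f(x,y,u)\,dm_t,\qquad|z-\bar z|\le\alpha,\qquad\|x-\bar x\|_\infty\le\alpha .$$

With $w=\xi-b(x(t),y,u)$, we minimize

$$
\begin{aligned}
h(z)&+|z-\bar z|^2+\frac j2\big|z-(x(0),x(T))\big|^2+\frac j2\Big(\int_0^T\rho\,dt-T\Big)^2\\
&+\frac12\int_0^T(\rho-1)^2dt+\sum_{l\ge1}2^{-l}\Delta_l^2+\int_0^T\rho\int\ell_j(w)\,dm_t\,dt,
\end{aligned}
$$

where $\Delta_l=\int_0^T\big(\rho\int g_l\,dm_t-\int g_l\,d\bar\mu_t\big)dt$.

Regard $\rho(t)m_t\,dt$ as the unknown. Superlinearity of $\ell_j$ makes minimizing sequences tight and $\xi$ uniformly integrable. The constraints pass to weak limits, and the cost is lower semicontinuous. So a minimizer $(z_j,x_j,\rho_j,m_j)$ exists. Its cost is at most $h(\bar z)$, which is the cost of the lift of $(\bar x,\bar\mu)$ with $\rho=1$.

Along any subsequence, extract limits $z$, $x$ and $\rho(t)\mu_t\,dt$, the last for the $(t,y,u)$-marginals. The penalties give $z=(x(0),x(T))$, $\int\rho=T$ and $\iint|w|\,dm_{j,t}\,dt\to0$. Thus $\mu_t\in W(x(t))$, and the support condition gives $\mu_t\in W_{i(t)}(x(t))$. The time change $t\mapsto\int_0^t\rho$ produces a limit process with endpoints $z\in C$, so $h(z)\ge h(\bar z)$.

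It follows that every term of the cost other than $h(z_j)$ tends to $0$. In particular,

$$z_j\to\bar z,\qquad\rho_j\to1\text{ in }L^2,\qquad\int_0^T\!\!\int\ell_j(w)\,dm_{j,t}\,dt\to0. \tag{5.4}$$

Also the marginals converge to $\bar\mu_t\,dt$. By uniqueness for the slow equation, $x_j\to\bar x$ uniformly.

**STEP 3** For large $j$ the bounds involving $\alpha$ are inactive, and $x$ has free endpoints. Put

$$q_j=\nabla\ell_j(w),\qquad c_j=j\Big(\int\rho_j-T\Big),\qquad\theta_j=-2\sum_l2^{-l}\Delta_lg_l .$$

Then $\theta_j$ and $\nabla_y\theta_j$ tend to $0$ uniformly. Variations of $z$ and $x(0)$, and needle variations of $(\rho,m)$, give $p_j$ such that

$$-\dot p_j=\rho_j\int(p_jf_x+q_jb_x)\,dm_{j,t}, \tag{5.5}$$

$$(p_j(0),-p_j(T))\in N_C(z_j)+\partial h(z_j)+2(z_j-\bar z). \tag{5.6}$$

Moreover, for a.e. $t$, the pair $(\rho_j(t),m_{j,t})$ maximizes

$$\rho\int\big(p_j\cdot f+\theta_j-c_j-\ell_j(w)\big)\,dm-\tfrac12(\rho-1)^2 .$$

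Thus $m_{j,t}$ maximizes the integral over $\mathcal M(t)$. Call the maximum $a_j(t)$. Then $\rho_j-1$ is the projection of $a_j$ onto $[-\frac12,\frac12]$, so $a_j\to0$ in measure by (5.4).

Write $G_j=p_j\cdot f+\theta_j$, regarded as a function of $(y,u)$. Put $\kappa_j(t)=\|G_j\|$, so that $\kappa_j(t)\le M|p_j(t)|+o(1)$. Lifts of elements of $W_{i(t)}(x_j(t))$ belong to $\mathcal M(t)$ and carry no penalty. Hence

$$c_{i(t)}(x_j(t),G_j)\le a_j+c_j=\int G_j\,dm_{j,t}-\int\ell_j(w)\,dm_{j,t}. \tag{5.7}$$

Combining (5.7) with (5.3) gives $j\|w\|_r^r\le M\kappa_j\|w\|_r$, where the norms refer to $m_{j,t}$. Since $|q_j|=(j+1)|w|^{1/j}$, we obtain the key bound

$$\|q_j\|_{L^{j+1}(m_{j,t})}=(j+1)\|w\|_r^{1/j}\le2M\kappa_j(t). \tag{5.8}$$

From (5.7) we also have $|a_j+c_j|\le\kappa_j$. As $a_j\to0$ in measure, $|c_j|\le1+\sup\kappa_j$ for large $j$.

**STEP 4** Fix $j$ and a time $t$ at which these relations hold. Put $m=m_{j,t}$ and $\Gamma=G_j-c_j-a_j$. The functional $\int(\Gamma-\ell_j(w))\,d\tilde m$ is nonpositive on the cone generated by $\mathcal M(t)$, and vanishes at $m$. We differentiate it along three families in this cone.

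First, replace $\xi$ by $(1+\tau)\xi$. This gives $\int q_j\cdot\xi\,dm=0$. Since $q_j\cdot w=r\ell_j(w)$, it follows that

$$\int(\Gamma+q_j\cdot b)\,dm=-\frac1j\int\ell_j(w)\,dm. \tag{5.9}$$

Second, take $v\in U$ and a continuous function $\psi(y,u)\ge0$. For $\tau\ge0$, push $m$ forward by $\xi\mapsto\xi-\tau\psi\,b(x_j,y,v)$. Add the image of $\tau\psi m$ under $(y,u,\xi)\mapsto(y,v,b(x_j,y,v))$. The two changes cancel in the closedness condition. We get

$$\int\psi(y,u)\big[\Gamma(y,v)+q_j\cdot b(x_j,y,v)\big]\,dm\le0. \tag{5.10}$$

Third, take a $C^1$ vector field $\varphi$ supported in $\operatorname{int}O(t)$. Push $m$ forward by

$$(y,u,\xi)\mapsto(y+\tau\varphi(y),\,u,\,\xi+\tau D\varphi(y)\xi).$$

Closedness is preserved by the chain rule. We get

$$\int\big[(\Gamma_y+q_jb_y)\cdot\varphi-q_j\cdot D\varphi\,b\big]\,dm=\int q_j\cdot D\varphi\,w\,dm. \tag{5.11}$$

The right side is bounded in modulus by $2\|D\varphi\|_\infty\int\ell_j(w)\,dm$.

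**STEP 5** Put $\lambda_j=(1+\|p_j\|_\infty)^{-1}$. By (5.5) and (5.8), the functions $\lambda_jp_j$ are uniformly Lipschitz. Along a subsequence, $\lambda_j\to\lambda$, $\lambda_jc_j\to c$, and $\lambda_jp_j\to p$ uniformly, with $\lambda+\|p\|_\infty=1$. The functions $\lambda_ja_j$ are uniformly bounded, so they tend to $0$ in $L^1$.

By (5.8), the $(t,y,u)$-marginals of the vector measures $\lambda_jq_j\rho_j\,m_{j,t}\,dt$ are bounded. Let $\mathcal Q$ be a weak* limit. For continuous $\psi(t,y,u)$, we have $\|\psi\|_r\le\|\psi\|_1+j^{-1}\|\psi\|_\infty$ with respect to each $m_{j,t}$. Hölder's inequality and (5.8) therefore give

$$\Big|\int\psi\cdot d\mathcal Q\Big|\le M\int_0^T|p(t)|\int|\psi|\,d\bar\mu_t\,dt .$$

Thus $\mathcal Q=q\,\bar\mu_t\,dt$ with $|q|\le M|p(t)|$. This proves (i).

Multiply (5.5) and (5.6) by $\lambda_j$ and pass to the limit. We obtain (ii) and, by closedness of the limiting constructions, (vi).

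Multiply (5.7) and (5.9)–(5.11) by $\lambda_j\rho_j$ and by a nonnegative continuous function of $t$. Integrate, and pass to the limit using (5.4). Countable dense families of $\varphi$, $\psi$ and $v$ then give statements valid for almost every $t$.

Relation (5.11) gives (iii) for fields supported in $\operatorname{int}O(t)$. The restriction is removed by a cut-off, because $\bar\mu_t$ is carried by a compact subset of $\operatorname{int}O(t)\times U$.

Relation (5.10) gives $H(y,v)\le c$ for all $v\in U$ and $\bar\mu_t$-a.e. $(y,u)$. Relation (5.9) gives $\int(H(y,u)-c)\,d\bar\mu_t=0$. Together they prove (iv).

Finally, (5.7) and the continuity of $\bar H_i$ give

$$\bar H_{i(t)}(\bar x(t),p(t))\le c\le\int p(t)\cdot f\,d\bar\mu_t .$$

Equality holds throughout, because $\bar\mu_t\in W_{i(t)}(\bar x(t))$. Applying (5.2) to $g=p(t)\cdot f(\bar x(t),\cdot,\cdot)$ gives $S_t$. When there is one class, we apply Lemma 5.1 directly instead. This proves (v). □
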